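# Sharp Local Output Consistency of Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. explained targeted adversarial transferability by the consistency of different models in High-Sample-Density-Regions (HSDR). For $K$ classes and a ball holding $m$ samples of the target class, their main theorem bounds the gap between expected and empirical output differences at rate $\sqrt{K/m}\,\log^2 m$. We show that trained models require a capacity assumption, and we determine the optimal rate under the standard one. If each logit has worst-case Rademacher complexity at most $\alpha\sqrt m$, with $\alpha\ge1$, the gap at constant confidence is
$$O\Big(\sqrt{\eta K\alpha^2/m}+K\alpha^2/m\Big),$$
where $\eta\le2$ is at most the sum of the two local training losses. There is no logarithmic factor, and the rate reaches $1/m$ around easy samples. The bound also holds for the expected pointwise $\ell_1$ disagreement. A lower bound matches it up to an absolute constant for all $\eta\in[K\alpha^2/m,1]$. The main tool is a new contraction inequality for the softmax map in Hellinger distance.

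## 1 Introduction

A targeted attack transfers when a surrogate model and a victim model respond alike to the perturbed input. Gao et al. [1] proposed to steer perturbations towards HSDR of the target class, and supported this with a local output consistency theorem. Suppose a ball holds $m$ samples of the target class, and the softmax outputs of two models, averaged over these samples, differ by at most $\gamma$ in each coordinate. Their Theorem 1 bounds the $\ell_\infty$ norm of the expected output difference on the ball, with probability $1-\delta$, by
$$\gamma+O\left(\sqrt{\frac Km}\,\log^2m+\sqrt{\frac{\log(2K/\delta)}m}\right).\tag{1}$$
This is the form reached in their proof, before they express $m$ through the density and estimate the volume of the ball.

**Findings and arguments.** For two models fixed before sampling, (1) follows from Hoeffding's inequality. Trained models require a bound that is uniform over the model classes. At this point the proof in [1] estimates a Rademacher average for each function and then uses the estimate for the supremum over functions. This is an implicit capacity assumption, and Section 2.3 shows that (1) fails without one. Assuming it for the softmax outputs would make (1) a standard estimate, but the usual capacity bounds for networks concern logits. The problem is therefore to pass from logits to outputs. We prove that this costs a factor $\sqrt K$ and no logarithm, and that the cost falls with the training loss.

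**Related works.** Suppose each logit has complexity at most $\alpha\sqrt m$. Maurer's vector contraction inequality [2] gives the rate $K\alpha/\sqrt m$. The inequality of Foster and Rakhlin [3], which is used in [1], reduces $K$ to $\sqrt K$ but adds a logarithm raised to a power above $3/2$. Lei et al. [4], for kernel classes, and Reeve and Kabán [5], for general classes, obtain bounds that respect the coupling between logits. The factor in [5] is $\log^{3/2}(e\beta mK)$, where $\beta$ bounds the logits. Extending Srebro et al. [6], that paper also gives fast rates at small loss, with the square of this factor, and proves optimality up to logarithms in the realizable case. These results cover general Lipschitz or smooth losses. Ours is specific to functions of the softmax output, for which it removes the logarithms. Hsu et al. [7] bound the softmax distance between two networks by treating the coordinates separately. Balsubramani et al. [8] prove uniform convergence of conditional probabilities over VC classes of regions.

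Our contributions are the following.

- We prove a local output consistency bound with no logarithmic factor in $m$ or $K$. It controls pointwise disagreement and improves to order $1/m$ around easy samples (Section 2.1).
- We prove a localized softmax contraction inequality with an absolute constant, for arbitrary classes of logits (Section 2.2).
- We show that the consistency bound is optimal jointly in $m$, $K$, the capacity and the training loss (Section 2.3).

## 2 Main conclusions

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample in $\mathbb R^d\times[K]$, with $K\ge2$. A model $f=(f^1,\dots,f^K)$ maps inputs to logits. Its softmax output is $f^{\mathcal S}=(f^{\mathcal S_1},\dots,f^{\mathcal S_K})$. To ensure measurability, we assume that each model class consists of pointwise limits of sequences from a countable subclass. The symbols $\sigma$ and $g$, with indices, denote independent Rademacher and standard Gaussian variables. The letter $C$ denotes absolute constants, which may change from line to line.

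**Definition 1 (Local quantities).** For a class $j$ and a closed ball $\mathcal B=\mathcal B(x_0,r)$, let $m$ be the number of class-$j$ samples in $\mathcal B$. Thus $m=\rho_{(j,x_0,r)}\operatorname{vol}\mathcal B$, where $\rho_{(j,x_0,r)}$ is the local sample density of [1]. We write $\hat{\mathbb E}_{\mathcal B}$ for the average over these samples, and $\mathbb E_{\mathcal B}$ for expectation given $y=j$ and $x\in\mathcal B$. The local empirical risk is $R(f)=\hat{\mathbb E}_{\mathcal B}[-\log f^{\mathcal S_j}]$. For two models, put
$$\eta=\hat{\mathbb E}_{\mathcal B}\big[(1-f_1^{\mathcal S_j})+(1-f_2^{\mathcal S_j})\big]\le\min\{2,\ R(f_1)+R(f_2)\}.$$

**Definition 2 (Local capacity).** The capacity of a model class $\mathcal F$ on $\mathcal B$ is
$$\kappa_m(\mathcal F)=\sup_{z_1,\dots,z_m\in\mathcal B}\ \sup_{\sum a_{ik}^2\le1}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sum_{k=1}^K\sigma_{ik}a_{ik}f^k(z_i).$$

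For a scalar class $\mathcal G$, let $\tilde{\mathcal R}_N(\mathcal G)=\sup_{z_1,\dots,z_N}\mathbb E\sup_{h\in\mathcal G}\sum_i\sigma_ih(z_i)$ be its worst-case Rademacher complexity, with repeated points allowed. Our capacity is bounded by the quantities used in [3] and [5].

**Proposition 1.** *Let $\mathcal F^k$ be the class of $k$-th logits on $\mathcal B$, and let $\Pi\mathcal F$ be the class of functions $(x,k)\mapsto f^k(x)$ on $\mathcal B\times[K]$. Then*
$$\kappa_m(\mathcal F)\le\frac3{\sqrt m}\Big(\sum_k\tilde{\mathcal R}_m(\mathcal F^k)^2\Big)^{1/2},\qquad \kappa_m(\mathcal F)\le\frac{3\,\tilde{\mathcal R}_{mK}(\Pi\mathcal F)}{\sqrt{mK}}.$$

### 2.1 Output Consistency in HSDR and around Easy Samples

Call a function $\varphi$ of two probability vectors *admissible* if
$$|\varphi(p,q)-\varphi(p',q')|\le\|p-p'\|_1+\|q-q'\|_1.$$
Examples are $p_k-q_k$, $\|p-q\|_\infty$ and $\|p-q\|_1$.

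**Theorem 1 (Sharp local output consistency).** *Fix model classes $\mathcal F_1,\mathcal F_2$, an admissible $\varphi$, a radius $r>0$ and $\delta\in(0,1)$. Let $(x_0,j)$ be the sample with a prescribed index, and put*
$$\varepsilon=\frac{\kappa_m(\mathcal F_1)+\kappa_m(\mathcal F_2)+\sqrt{\log(2/\delta)}}{\sqrt m}.$$
*With probability at least $1-\delta$, all $f_1\in\mathcal F_1$ and $f_2\in\mathcal F_2$ satisfy*
$$\big|\mathbb E_{\mathcal B}\,\varphi(f_1^{\mathcal S},f_2^{\mathcal S})-\hat{\mathbb E}_{\mathcal B}\,\varphi(f_1^{\mathcal S},f_2^{\mathcal S})\big|\le C\big(\varepsilon\sqrt\eta+\varepsilon^2\big).\tag{2}$$
*If $\log(2/\delta)$ is replaced by $\log(2n/\delta)$, then (2) holds with the same probability simultaneously for all $(x_0,j)\in S$ and all $r>0$.*

**Corollary 1.** *In the fixed-ball setting of Theorem 1, suppose $\tilde{\mathcal R}_m(\mathcal F_b^k)\le\alpha\sqrt m$ for $b=1,2$ and all $k$, where $\alpha\ge1$. Put $\Gamma=(K\alpha^2+\log(1/\delta))/m$. With probability at least $1-\delta$, all pairs of models satisfy*
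$$\big\|\mathbb E_{\mathcal B}[f_1^{\mathcal S}-f_2^{\mathcal S}]\big\|_\infty\le\gamma+C\big(\sqrt{\eta\Gamma}+\Gamma\big),\qquad\gamma=\big\|\hat{\mathbb E}_{\mathcal B}[f_1^{\mathcal S}-f_2^{\mathcal S}]\big\|_\infty,\tag{3}$$
$$\mathbb E_{\mathcal B}\|f_1^{\mathcal S}-f_2^{\mathcal S}\|_1\le\hat{\mathbb E}_{\mathcal B}\|f_1^{\mathcal S}-f_2^{\mathcal S}\|_1+C\big(\sqrt{\eta\Gamma}+\Gamma\big).\tag{4}$$

**Remark.** The left side of (3) is at most $1$ and $\eta\le2$. Hence (3) always gives $\gamma+C\sqrt\Gamma$, which for constant $\alpha$ is (1) without $\log^2m$. Inequality (4) places the norm inside the expectation, so differences of opposite signs cannot cancel. Its empirical term is at most $2\eta$, and therefore
$$\mathbb E_{\mathcal B}\|f_1^{\mathcal S}-f_2^{\mathcal S}\|_1\le C\left(R(f_1)+R(f_2)+\frac{K\alpha^2+\log(1/\delta)}{\rho_{(j,x_0,r)}\operatorname{vol}\mathcal B}\right).$$
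Around easy samples, the statistical error thus decays as the inverse of the density. The last assertion of Theorem 1 allows the center to be chosen after training, as in the anchor screening of [1].

For example, consider depth-$L$ ReLU networks on inputs of norm at most $X$. Let the hidden weight matrices have Frobenius norms at most $M_1,\dots,M_{L-1}$, and let each output row have norm at most $M_L$. By [9, Theorem 1], Corollary 1 applies with $\alpha=\max\{1,\ X(\sqrt{2L\log2}+1)\prod_lM_l\}$.

### 2.2 Contraction of the Softmax Map

Let $\Omega=[N]\times[K]$. For $v\in\mathbb R^\Omega$, let $p_v$ be its row-wise softmax. For $V\subseteq\mathbb R^\Omega$, put $\kappa(V)=\sup_{\|a\|_2\le1}\mathbb E\sup_{v\in V}\sum_\omega\sigma_\omega a_\omega v_\omega$.

**Theorem 2 (Softmax contraction).** *Fix $j\in[K]$, and suppose $\sum_i(1-p_v(i,j))\le\Lambda$ for all $v\in V$. Then*
$$\mathbb E\sup_{v\in V}\sum_{\omega\in\Omega}g_\omega\sqrt{p_v(\omega)}\le C\,\kappa(V)\sqrt\Lambda.$$

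**Remark.** The choice $\Lambda=N$ is always allowed. Locally, the Hellinger distance between outputs is bounded by a Euclidean distance between logits with weights $p_v$. For fixed weights, the theorem would follow from the definition of $\kappa$. The difficulty is that the weights depend on $v$. We only need to dominate them within a constant factor, and we show that this takes much less entropy than approximating them. The resulting sum over scales converges geometrically. In the arguments of [3, 5, 6], logarithmically many scales contribute comparable amounts.

### 2.3 Optimality of the Consistency Bound

Let class $j$ be uniformly distributed on a ball of radius $r/2$. Every ball of radius $r$ centered at a class-$j$ sample then contains the whole support of the class. Given $m$, the local samples are i.i.d. uniform.

**Theorem 3 (Matching lower bound).** *Let $\alpha\ge1$ and $K\alpha^2/m\le\eta_0\le1$. There is a finite class $\mathcal F$, with $\tilde{\mathcal R}_m(\mathcal F^k)\le\alpha\sqrt m$ for all $k$, such that the following holds with probability at least $1/2$ given $m$. Two models $f_1,f_2\in\mathcal F$ have identical logits at every local sample, satisfy $R(f_1)+R(f_2)\le\eta_0$, and have*
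$$\big\|\mathbb E_{\mathcal B}[f_1^{\mathcal S}-f_2^{\mathcal S}]\big\|_\infty\ge\frac1{96}\sqrt{\frac{\eta_0K\alpha^2}m}.$$

**Remark.** At constant confidence, (3) and (4) are therefore optimal throughout this range, including its $1/m$ endpoint. Now take $\eta_0=1$ and $\alpha=\sqrt{m/K}$, and form the union of the classes over $m\ge K$. For this single class, the gap is at least $1/96$ with probability at least $1/2$ for every $m\ge K$, although $\gamma=0$. So (1) cannot hold for sample-dependent models without a capacity assumption.

## 3 Conclusion

We determined the optimal rate of local output consistency for softmax classifiers whose logits have bounded Rademacher complexity. High density and low training loss both improve consistency, and a single inequality gives their joint effect. As in [1], the guarantee concerns the data distribution inside the ball. Applying it to a particular attack requires relating the perturbed inputs to that distribution.

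# Supplementary Material

## A Proofs

We use three classical facts; see [10].

- **Sudakov–Fernique inequality.** If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Gaussian concentration.** Let $Y$ be the supremum of a bounded centered Gaussian family with variances at most $b^2$. Then $Y-\mathbb EY$ is sub-Gaussian with variance proxy $b^2$. In particular, $\|Y-\mathbb EY\|_{L^\lambda}\le Cb\sqrt\lambda$ for $\lambda\ge2$. For $M$ such suprema, not necessarily independent,
$$\mathbb E\max_lY_l\le\max_l\mathbb EY_l+b\sqrt{2\log M}.\tag{5}$$
- **Fano's inequality.** Suppose $\mathrm{KL}(P_l\|Q)\le H$ for $l=1,\dots,M$, and a test identifies each $P_l$ with probability at least $1/2$. Then $\log M\le2(H+\log2)$.

### A.1 Proof of Theorem 1

We first deduce Lemma 1 from Theorem 2, which is proved independently in Section A.2. The deduction uses the ghost-sample method for relative deviations, due to Vapnik and Chervonenkis.

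Let $\mathbf e_j$ be the $j$-th basis vector. After subtracting a constant, we may assume $\varphi(\mathbf e_j,\mathbf e_j)=0$. For a pair of models, write
$$D=\varphi(f_1^{\mathcal S},f_2^{\mathcal S}),\qquad\zeta=2-f_1^{\mathcal S_j}-f_2^{\mathcal S_j}.$$
Then $0<\zeta\le2$ and $|D|\le2\zeta$.

**Lemma 1.** *If $\hat{\mathbb E}_{\mathcal B}$ is the average over $m$ i.i.d. points from the local distribution, then (2) holds for all pairs with probability at least $1-\delta$.*

*Proof of Lemma 1.* Put $\kappa=\kappa_m(\mathcal F_1)+\kappa_m(\mathcal F_2)$, which we may assume finite. Let $z_1,\dots,z_m$ be the points, and let $z'_1,\dots,z'_m$ be independent copies with average $\hat{\mathbb E}'_{\mathcal B}$. Taking suprema over pairs, define
$$Z=\sup\frac{|\mathbb E_{\mathcal B}D-\hat{\mathbb E}_{\mathcal B}D|}{\sqrt{\mathbb E_{\mathcal B}\zeta+\hat{\mathbb E}_{\mathcal B}\zeta}},\qquad Z'=\sup\frac{|\hat{\mathbb E}'_{\mathcal B}D-\hat{\mathbb E}_{\mathcal B}D|}{\sqrt{\hat{\mathbb E}'_{\mathcal B}\zeta+\hat{\mathbb E}_{\mathcal B}\zeta}}.$$
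Averaging over the copies and applying Cauchy–Schwarz gives $Z^2\le\mathbb E[Z'^2\mid z_1,\dots,z_m]$. Hence $\|Z\|_{L^\lambda}\le\|Z'\|_{L^\lambda}$ for $\lambda\ge2$.

Put $\Delta_i=D(z_i)-D(z'_i)$ and $U=\sum_i(\zeta(z_i)+\zeta(z'_i))$, so that $\|\Delta\|_2^2\le16U$. Swapping $z_i$ with $z'_i$ preserves $U$ and changes the sign of $\Delta_i$. Thus $\sqrt m\,Z'$ has the law of $\sup|\langle\sigma,\Delta\rangle|/\sqrt U$. By Jensen's inequality,
$$\|Z\|_{L^\lambda}\le\sqrt{\frac\pi{2m}}\,\|Y\|_{L^\lambda},\qquad Y=\sup\frac{|\langle g,\Delta\rangle|}{\sqrt U}.\tag{6}$$

Condition on the $2m$ points. For $\Lambda>0$, let $Y_\Lambda=\Lambda^{-1/2}\sup_{U\le\Lambda}|\langle g,\Delta\rangle|$. Probability vectors satisfy $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$, and each $\Delta_i$ depends on four outputs. So $\Delta$ is $4$-Lipschitz, in Euclidean norms, as a function of the square roots of all the outputs. The logit matrices of $\mathcal F_b$ on the $2m$ points have capacity at most $\sqrt2\,\kappa_m(\mathcal F_b)$. When $U\le\Lambda$, both matrices satisfy the hypothesis of Theorem 2. Sudakov–Fernique and Theorem 2 therefore give
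$$\mathbb E\sup_{U\le\Lambda}\langle g,\Delta\rangle\le C\kappa\sqrt\Lambda.$$
For any nonempty set $T$ of vectors, $\mathbb E\sup_T|\langle g,t\rangle|\le\sup_T\|t\|_2+2\mathbb E\sup_T\langle g,t\rangle$. Hence $\mathbb EY_\Lambda\le C(1+\kappa)$.

Taking a single nonzero weight in Definition 2 shows that each logit at each point varies by at most $2\kappa$ over its class. So each softmax entry, and therefore $U$, varies by a factor of at most $e^{4\kappa}$. The values of $U$ are thus covered by at most $1+6\kappa$ intervals $(\Lambda/2,\Lambda]$, and $Y\le\sqrt2\max Y_\Lambda$ over these intervals. By (5), $\mathbb EY\le C(1+\kappa)$. Gaussian concentration and (6) now yield
$$\|Z\|_{L^\lambda}\le C(\kappa+\sqrt\lambda)/\sqrt m.$$

Markov's inequality with $\lambda=2+\log(2/\delta)$ gives $Z\le C\varepsilon$ with probability at least $1-\delta/2$. The same holds for the admissible function $2-p_j-q_j$, for which $D=\zeta$. On that second event, $u=(\mathbb E_{\mathcal B}\zeta+\eta)^{1/2}$ satisfies $u^2\le2\eta+C\varepsilon u$, so $u\le\sqrt{2\eta}+C\varepsilon$. On both events, the left side of (2) is at most $C\varepsilon u$, which proves the lemma. ∎

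*Proof of Theorem 1.* Condition on $(x_0,j)$ and on the indices of the local samples. The ball has positive class-$j$ probability almost surely. If $m=1$, then (2) is trivial, since $|D|\le4$ and $\varepsilon^2\ge\log2$. Otherwise, the $m-1$ local samples other than the center are i.i.d. from the local distribution, and Lemma 1 applies to them. Their values of $\varepsilon$ and $\eta$ are at most $\sqrt2\varepsilon$ and $2\eta$. Including the center changes the average of $D$ by at most $8/m\le C\varepsilon^2$. This proves (2). The argument also allows any radius $r\ge0$ determined by $(x_0,j)$, provided the ball has positive class-$j$ probability.

For the uniform assertion, put $t=\log(2n/\delta)$ and $u=\log(3n(n+1)/\delta)\le3t$. Condition on one center $(x_0,j)$, and let $\psi(r)=\mathbb P(y=j,\ \|x-x_0\|\le r)$. For $0\le l\le n$, define
$$I_l=\{r\ge0:\ l\le n\psi(r)<l+1\}.$$
By right-continuity, each nonempty $I_l$ has a smallest element $r_l$. The event $\{y=j,\ x\in\bigcup_{r\in I_l}\mathcal B(x_0,r)\}$ has probability at most $(l+1)/n$. Its part outside $\mathcal B(x_0,r_l)$ has probability at most $1/n$.

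A binomial variable with mean at most $\mu$ exceeds $2\mu+u$ with probability at most $e^{-u}$. So, with probability at least $1-\delta/n$, the following hold for every nonempty $I_l$:

- The first event contains at most $2(l+1)+u$ of the other samples.
- Its outer part contains at most $2+u$ samples.
- If $l\ge1$, then (2) holds at radius $r_l$ with confidence parameter $e^{-u}$.

Take $r\in I_l$, with local count $m$, and let $C_0$ be a large absolute constant. If $m\le C_0t$, then $\varepsilon^2\ge1/C_0$ and the claim is trivial. Otherwise $l\ge m/4$, and $\mathcal B(x_0,r_l)$ holds at least $m/2$ local samples. Passing from $r$ to $r_l$ changes the population mean of $D$ by at most $C/l$, and the empirical means of $D$ and $\zeta$ by at most $Ct/m$. These changes are at most $C\varepsilon^2$. The capacities do not increase when the ball and the count decrease. So (2) at $r_l$ implies (2) at $r$, with a larger constant. A union bound over the $n$ centers finishes the proof. ∎

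*Proof of Corollary 1.* Proposition 1 gives $\kappa_m(\mathcal F_b)\le3\alpha\sqrt K$. Apply Theorem 1, with confidence parameter $\delta/(K+1)$, to $\|p-q\|_1$ and to each $p_k-q_k$. Since $\log(2K+2)\le K\alpha^2$, we have $\varepsilon^2\le C\Gamma$. ∎

### A.2 Proof of Theorem 2

It suffices to treat finite $V$. If a random vector $\xi$ has independent symmetric coordinates, conditioning on their absolute values gives
$$\mathbb E\sup_{v\in V}\langle\xi,v\rangle\le\kappa(V)\,(\mathbb E\|\xi\|_2^2)^{1/2}.\tag{7}$$

Replace each entry $v(i,k)$ by $v(i,k)-v(i,j)$. This preserves $p_v$. It at most doubles $\kappa(V)$, by (7) applied to the vector with entries $-\sum_k\sigma_{ik}a_{ik}$ in column $j$ and zeros elsewhere. We may therefore assume that every $v\in V$ vanishes outside $\Omega'=\{(i,k):k\ne j\}$. Write $\kappa=\kappa(V)$. Then
$$p_v(\Omega')\le\Lambda,\qquad\|u-v\|_\infty\le2\kappa\qquad(u,v\in V),$$
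where $p(\Omega')$ denotes the sum of the entries in $\Omega'$.

Norms and inequalities for matrices are entrywise. We use repeatedly that $p_{v+h}\le e^{2\|h\|_\infty}p_v$. Define
$$\|\mu\|_V=\max_{u,v\in V}\langle\mu,u-v\rangle,\qquad J(p,q)=\sum_{\omega\in\Omega}(p_\omega-q_\omega)\log\frac{p_\omega}{q_\omega}.$$
The first is a seminorm that depends only on the entries in $\Omega'$. The second is the symmetrized KL divergence summed over rows, and each of its terms is nonnegative. The rows of $p_u-p_v$ sum to zero, so
$$J(p_u,p_v)=\langle p_u-p_v,\ u-v\rangle\qquad\text{for all }u,v\in\mathbb R^\Omega.\tag{8}$$

The main step is Lemma 2, whose proof needs Lemma 3. Lemma 4 then leads to the theorem. We write $\log_+=\max\{\log,0\}$.

**Lemma 2 (Domination).** *There are finite families $W_0,W_1,\dots$ of nonnegative vectors on $\Omega'$ with*
$$\|w\|_1\le256\cdot8^{-s}\Lambda\quad(w\in W_s),\qquad\log|W_s|\le C(1+s)4^s\kappa^2,$$
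*such that every $v\in V$ has elements $w_{v,s}\in W_s$ with $p_v\le\sum_{s\ge0}w_{v,s}$ on $\Omega'$.*

**Lemma 3 (Partition).** *Let $\nu$ be a positive vector on $\Omega'$ of mass at most $1$. Let $L\ge1$ and $0<\tau\le\kappa a$. Suppose every $\mu$ in a finite family satisfies*
$$\sum_{\omega\in\Omega'}|\mu_\omega|\le a,\qquad\sum_{\omega\in\Omega'}|\mu_\omega|\log_+\frac{|\mu_\omega|}{a\nu_\omega}\le aL.$$
*Then the family can be split into at most $\exp(CL\kappa^2a^2/\tau^2)$ cells of $\|\cdot\|_V$-diameter at most $\tau$.*

**Lemma 4 (Hellinger increments).** *For all $u,v\in\mathbb R^\Omega$,*
$$\|\sqrt{p_u}-\sqrt{p_v}\|_2^2\le3\sum_\omega\big(p_u(\omega)+p_v(\omega)\big)\min\{1,(u_\omega-v_\omega)^2\}.$$

*Proof of Lemma 3.* We combine Maurey's sampling method [11] with the use of Fano's inequality to bound entropy, as in [12].

Restrict all vectors to $\Omega'$. Let $P_\mu$ be the law of a random vector that equals $\operatorname{sign}(\mu_\omega)\mathbf e_\omega$ with probability $|\mu_\omega|/a$, and equals $0$ with the remaining probability. Let $Q$ give mass $\nu_\omega/4$ to each of $\pm\mathbf e_\omega$. Its remaining mass, which is at least $1/2$, goes to $0$. Then $\mathrm{KL}(P_\mu\|Q)\le L+\log4$.

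Draw $M=\lceil(32\kappa a/\tau)^2\rceil$ independent vectors $Z_l\sim P_\mu$, and put $\hat\mu=\frac aM\sum_lZ_l$, which has mean $\mu$. Given the $Z_l$, the vector $\sum_l\sigma_lZ_l$ has independent symmetric coordinates and expected squared norm at most $M$. Symmetrization and (7) give
$$\mathbb E\|\hat\mu-\mu\|_V\le\frac{2a}M\,\mathbb E\Big\|\sum_l\sigma_lZ_l\Big\|_V\le\frac{4\kappa a}{\sqrt M}\le\frac\tau8.$$
So $\|\hat\mu-\mu\|_V\le\tau/4$ with probability at least $1/2$.

Choose a maximal subfamily with pairwise distances greater than $\tau/2$. If $\mu$ belongs to it, the member nearest to $\hat\mu$ is $\mu$ with probability at least $1/2$. By Fano's inequality, the logarithm of its size is at most
$$2M(L+\log4)+2\log2\le CL\kappa^2a^2/\tau^2.$$
Assigning each vector to a nearest member gives the partition. ∎

*Proof of Lemma 4.* It suffices to treat one row. Write $p=p_u$, $q=p_v$ and $b_k=\min\{1,|u_k-v_k|\}$, so that $e^{\pm(u_k-v_k)}\ge1-b_k$. By symmetry, assume $\lambda=\sum_ke^{u_k}/\sum_ke^{v_k}\le1$. We have
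$$\lambda=\sum_kq_ke^{u_k-v_k}\ge1-\sum_kq_kb_k,$$
and hence $(1-\lambda)^2\le\sum_kq_kb_k^2$.

If $q_k\ge p_k$, then $\sqrt{p_k/q_k}\ge p_k/q_k=e^{u_k-v_k}/\lambda\ge1-b_k$. This gives $(\sqrt{q_k}-\sqrt{p_k})^2\le q_kb_k^2$.

If $q_k<p_k$, then $\sqrt{q_k/p_k}\ge q_k/p_k\ge\lambda(1-b_k)\ge1-b_k-(1-\lambda)$. This gives $(\sqrt{p_k}-\sqrt{q_k})^2\le2p_kb_k^2+2p_k(1-\lambda)^2$.

Summing over $k$ proves the lemma. ∎

*Proof of Lemma 2.* If $\kappa<1$, fix $u\in V$. Then $p_v\le e^4p_u$ for all $v\in V$. We take $W_0=\{e^4p_u|_{\Omega'}\}$ and $W_s=\{0\}$ for $s\ge1$. From now on assume $\kappa\ge1$.

**Step 1: a coarse partition.** By (8), $J(p_u,p_v)\le4\kappa\Lambda$ on $V$. Consider a cell in which all pairs satisfy $J\le T$, where $\Lambda<T\le4\kappa\Lambda$. Let $q=p_u$ for one of its members. For positive $x,y$,
$$x\log_+(x/y)\le(x-y)\log(x/y)+x.$$
So every member $v$ satisfies $\sum_{\Omega'}p_v\log_+(p_v/q)\le T+\Lambda\le2T$.

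Apply Lemma 3 to the vectors $p_v$, with $a=\Lambda$, $\nu=q/\Lambda$, $L=2T/\Lambda$ and $\tau=T/4$. It splits the cell into at most $\exp(C\kappa^2\Lambda/T)$ cells. In each of them, (8) gives $J(p_u,p_v)\le\|p_u-p_v\|_V\le T/4$.

Start from $T=4\kappa\Lambda$ and repeat until $T\le\Lambda$. The ratios $\Lambda/T$ used sum to at most $4/3$. We obtain a partition $\mathcal A_0$ of $V$ with $\log|\mathcal A_0|\le C\kappa^2$ and $J\le\Lambda$ in each cell.

**Step 2: refinement with small corrections to the logits.** Put
$$T_s=16^{-s}\Lambda,\qquad\Theta_s=\frac{1-2^{-s}}8,\qquad a_s=\frac{T_s}{\Theta_{s+1}-\Theta_s}=16\cdot8^{-s}\Lambda.$$
We construct successively finer partitions $\mathcal A_s$. Each cell $A\in\mathcal A_s$ has a positive row-stochastic center $q_{A,s}$, and each $v\in A$ has a correction $h_{v,s}\in\mathbb R^\Omega$, such that
$$q_{A,s}(\Omega')\le2\Lambda,\qquad\|h_{v,s}\|_\infty\le\Theta_s,\qquad J(p_{v+h_{v,s}},\,q_{A,s})\le T_s.\tag{9}$$
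For $s=0$, take zero corrections and $q_{A,0}=p_u$ for any $u\in A$.

Assume (9), fix $A\in\mathcal A_s$, and write $q=q_{A,s}$. For $v\in A$, let $h_{v,s+1}$ minimize
$$\Phi_v(h)=\sum_\omega q_\omega\log\frac{q_\omega}{p_{v+h}(\omega)}$$
over the cube $\|h\|_\infty\le\Theta_{s+1}$. Put $\tilde p_v=p_{v+h_{v,s+1}}$ and $\mu_v=\tilde p_v-q$. The function $\Phi_v$ is convex, has gradient $p_{v+h}-q$, and satisfies $0\le\Phi_v(h)\le J(p_{v+h},q)$. The optimality condition is
$$\langle\mu_v,\ h-h_{v,s+1}\rangle\ge0\qquad\text{whenever }\|h\|_\infty\le\Theta_{s+1}.\tag{10}$$
We establish three properties of the vectors $\mu_v$.

*(a) Small mass.* By (10), $\langle\mu_v,h_{v,s+1}\rangle=-\Theta_{s+1}\|\mu_v\|_1$. Convexity gives
$$T_s\ge\Phi_v(h_{v,s})\ge\Phi_v(h_{v,s+1})+\langle\mu_v,\ h_{v,s}-h_{v,s+1}\rangle\ge(\Theta_{s+1}-\Theta_s)\|\mu_v\|_1.$$
Hence $\|\mu_v\|_1\le a_s$.

*(b) Small relative entropy.* Let $p'=p_{v+h_{v,s}}$. The two corrections differ by at most $1/4$, so $\tilde p_v\le2p'$. At an entry where $|\mu_v|>4q$, we have $\mu_v>0$ and $p'>2q$. At such an entry,
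$$|\mu_v|\le2p'\le4(p'-q),\qquad|\mu_v|/q\le2p'/q\le(p'/q)^2.$$
Therefore
$$\sum_\Omega|\mu_v|\log_+\frac{|\mu_v|}q\le a_s\log4+8J(p',q)\le a_s\log4+8T_s\le2a_s.$$
Also $\log_+(2\Lambda/a_s)\le3s$. So the vectors $\mu_v$ satisfy the hypotheses of Lemma 3 with $a=a_s$, $\nu=q/(2\Lambda)$ and $L=2+3s$.

*(c) Control of $J$ by the seminorm.* For $u,v\in A$, applying (10) twice gives $\langle\mu_u-\mu_v,\ h_{u,s+1}-h_{v,s+1}\rangle\le0$. By (8),
$$J(\tilde p_u,\tilde p_v)\le\langle\mu_u-\mu_v,\ u-v\rangle\le\|\mu_u-\mu_v\|_V.$$

Now apply Lemma 3 with $\tau=T_{s+1}$. Since $a_s/\tau=256\cdot2^s$, it splits $A$ into at most $\exp(C(1+s)4^s\kappa^2)$ cells. In each new cell $A'$, choose a member $u$ and set $q_{A',s+1}=\tilde p_u$. Property (c) and the bound $\tilde p_u\le2p_u$ give (9) at level $s+1$. Property (a) gives
$$\|q_{A',s+1}-q_{A,s}\|_1\le a_s.\tag{11}$$
Summing the costs of the refinements gives $\log|\mathcal A_s|\le C(1+s)4^s\kappa^2$.

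**Step 3: the dominating weights.** For $v\in V$, let $q_s$ be the center of its cell in $\mathcal A_s$. On $\Omega'$, set
$$w_{v,0}=2q_0,\qquad w_{v,s}=2|q_s-q_{s-1}|\quad(s\ge1).$$
The vector $w_{v,s}$ depends only on the cell of $v$ in $\mathcal A_s$. So $W_s=\{w_{v,s}:v\in V\}$ has the required size, and (9) and (11) give the required masses.

Finally, $(x-y)\log(x/y)\ge(x-y)^2$ for $x,y\in(0,1]$. By (9), at every entry of $\Omega'$,
$$p_v\le2p_{v+h_{v,s}}\le2q_s+2\sqrt{T_s}\le\sum_{t\le s}w_{v,t}+2\sqrt{T_s}.$$
Letting $s\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.* We use the standard Gaussian kernel to truncate distances. For $\omega\in\Omega'$ and $s\ge0$, let $G_{\omega,s}$ be independent centered Gaussian processes on $\mathbb R$ with covariance $e^{-(t-t')^2/2}$. Define
$$X_v=\sum_{s\ge0}\sum_{\omega\in\Omega'}\sqrt{w_{v,s}(\omega)}\,G_{\omega,s}(v_\omega).$$
The series converges absolutely in $L^2$. For $w,w'\ge0$ and real $t$,
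$$w+w'-2\sqrt{ww'}\,e^{-t^2/2}\ge(w+w')(1-e^{-t^2/2})\ge\tfrac13(w+w')\min\{1,t^2\}.$$
Since $u-v$ vanishes outside $\Omega'$, Lemmas 2 and 4 give
$$\mathbb E(X_u-X_v)^2\ge\tfrac19\|\sqrt{p_u}-\sqrt{p_v}\|_2^2.$$
By Sudakov–Fernique, it suffices to bound $3\,\mathbb E\max_vX_v$.

For a fixed $w\in W_s$, let $Y_{s,w}=\max_v\sum_\omega\sqrt{w_\omega}\,G_{\omega,s}(v_\omega)$. The process inside this maximum has variance $\|w\|_1$. Its mean squared increments are at most $\sum_\omega w_\omega(u_\omega-v_\omega)^2$. Sudakov–Fernique and (7) give $\mathbb EY_{s,w}\le\kappa\sqrt{\|w\|_1}$. Using (5) and Lemma 2,
$$\begin{aligned}\mathbb E\max_vX_v&\le\sum_{s\ge0}\mathbb E\max_{w\in W_s}Y_{s,w}\le\sum_{s\ge0}16\sqrt\Lambda\,8^{-s/2}\Big(\kappa+\sqrt{2\log|W_s|}\Big)\\&\le C\kappa\sqrt\Lambda\sum_{s\ge0}\sqrt{1+s}\;2^{-s/2}\le C\kappa\sqrt\Lambda.\qquad∎\end{aligned}$$

### A.3 Proof of Theorem 3

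We use the classical unseen-cell construction, giving each class its own region as in [3, Proposition 1]. Put
$$M=\Big\lfloor\frac{\eta_0m}{K-1}\Big\rfloor\ge1,\qquad N=(K-1)M,\qquad t=\frac\alpha{\sqrt M}.$$
Then $\eta_0m/2\le N\le\eta_0m$ and $t\le\sqrt2$. Choose $N$ disjoint cells, each of local probability $1/(4m)$. Assign $M$ of them to each class $k\ne j$.

Let $b$ be large. Every model in $\mathcal F$ has $f^j=0$. For $k\ne j$, the logit $f^k$ equals $-b$ outside the cells assigned to $k$. On each of those cells it equals a freely chosen constant, either $0$ or $-t$. If $m_c$ of $m$ given points lie in cell $c$, the Rademacher complexity of $\mathcal F^k$ on these points is at most
$$\frac t2\sum_{c\text{ assigned to }k}\sqrt{m_c}\le\frac t2\sqrt{Mm}\le\alpha\sqrt m.$$

The expected number of local samples lying in cells is $N/4$. With probability at least $1/2$ this number is at most $N/2$, so at least $N/2$ cells contain no local sample. Let $f_1$ choose $-t$ on every cell. Let $f_2$ choose $-t$ on the occupied cells and $0$ on the empty ones. The two models coincide outside the empty cells.

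As $b\to\infty$, their losses tend to $\log(1+e^{-t})\le\log2$ at samples in cells, and to $0$ at the other local samples. Thus $R(f_1)+R(f_2)\le\eta_0\log2+o(1)\le\eta_0$ for large $b$.

On an empty cell, $f_1^{\mathcal S_j}-f_2^{\mathcal S_j}$ tends to $(1+e^{-t})^{-1}-1/2$. By concavity, this is at least $t/5$ for $0\le t\le\sqrt2$. These limits are uniform over the sample, so we may fix $b$ in advance such that the difference is at least $t/6$. Then
$$\mathbb E_{\mathcal B}[f_1^{\mathcal S_j}-f_2^{\mathcal S_j}]\ge\frac t6\cdot\frac N{8m}=\frac{\alpha\sqrt{(K-1)N}}{48m}\ge\frac1{96}\sqrt{\frac{\eta_0K\alpha^2}m}.\qquad∎$$

### A.4 Proof of Proposition 1

Let $\mathcal G$ be a scalar class, let $z_1,\dots,z_N$ be points, and let $\|a\|_2\le1$. Repeat $z_i$ exactly $n_i=\lceil Na_i^2\rceil$ times, which uses at most $2N$ points. Let $\xi_i$ be the sum of the $n_i$ associated signs. Khintchine's inequality gives
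$$\mathbb E|\xi_i|\ge\sqrt{n_i/2}\ge|a_i|\sqrt{N/2}.$$
The function $c\mapsto\mathbb E\sup_h\sum_i\sigma_ic_ih(z_i)$ is convex and even in each coordinate, so it is nondecreasing in each $|c_i|$. Also, $\tilde{\mathcal R}_N$ is nondecreasing and subadditive in $N$. By Jensen's inequality,
$$\sqrt{N/2}\;\mathbb E\sup_h\sum_i\sigma_ia_ih(z_i)\le\mathbb E\sup_h\sum_i\xi_ih(z_i)\le\tilde{\mathcal R}_{2N}(\mathcal G)\le2\tilde{\mathcal R}_N(\mathcal G).$$

Taking $\mathcal G=\Pi\mathcal F$ and $N=mK$ proves the second inequality. For the first, apply this estimate to each $\mathcal F^k$ with $N=m$. Column $k$ in Definition 2 contributes at most $3\|a_{\cdot k}\|_2\,\tilde{\mathcal R}_m(\mathcal F^k)/\sqrt m$. Summing over $k$ and applying Cauchy–Schwarz completes the proof. ∎
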